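# Memory–sample trade-off for weak distillation of pure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak distillation draws a computational-basis sample from a state $\rho=c_+\sigma_+-c_-\sigma_-$ using copies of $\sigma_\pm$. The protocol of Onishi, Hahn and Takagi needs no quantum memory, but its cost bound can grow as $2^n$ on $n$ qubits. We study how much a memory of $m\le n$ qubits can save when $\rho$ is an unknown pure state and the copies arrive one at a time. For every decomposition, $2^{n-m}\,\mathrm{poly}(c_+/\epsilon)$ copies suffice for total variation error $\epsilon$. Conversely, for global depolarizing noise and $\epsilon$ below a constant times $\min\{1,c_-/n^2\}$, every protocol needs $\Omega(2^{n-m}/n^7)$ copies. This holds for adaptive protocols whose memory stays coherent throughout. For the same noise at fixed negativity, a sufficiently small constant error already forces $\Omega(2^{0.99(n-m)})$ copies. At smaller errors, versions of the lower bound hold for Haar-random targets and for protocols that receive several copies at once. The proof rests on a concentration inequality for the score of protocols with bounded quantum memory.

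---

Quasi-probability methods replace a state that a device cannot prepare by a signed combination of states that it can. They underlie probabilistic error cancellation [2] and virtual resource distillation [3], and they return expectation values at a cost set by the negativity of the combination. Many algorithms need samples instead. Liu and Cai [4] obtain samples by estimating the whole output distribution. Onishi, Hahn and Takagi [1] named the task *weak distillation* and gave a rejection-sampling protocol whose leading cost is proportional to the negativity. Their protocol measures each copy immediately and stores no quantum information. Its cost bound, however, contains a factor as large as $2^n$, and they leave open how far it can be tightened.

At the other extreme, purification protocols that can hold entire noisy copies of a pure state have a cost independent of $n$ [5, 6]. One may therefore hope that better measurements, or a modest quantum memory, remove most of the exponential factor.

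Earlier lower bounds do not settle this. Those for error mitigation [7, 8] are driven by the loss of distinguishability between noisy states, which is slight at high fidelity, or they assume access to expectation values only. Li, Theil, Harrow and Chuang [9] show that measure-and-prepare purification needs $\Omega(2^n/\epsilon)$ copies. That task has a quantum output and is hard even without noise, where sampling takes one copy. Exponential advantages from quantum memory are known in learning [10]. For purity testing and estimation at constant accuracy, the cost is $\Theta(\min\{2^{n/2},2^{n-m}\})$ when $m$ memory qubits are reset after each pair of copies [11, 12], so it saturates at the birthday scale $2^{n/2}$. Lower bounds against memory that is never reset have been obtained for testing and for property estimation [13, 14]. We know of none for sampling.

Here we show that, for pure targets, fixed negativity and a sufficiently small inverse-polynomial error, the worst-case cost of weak distillation is $2^{n-m}$ up to factors polynomial in $n$. This holds for every $0\le m\le n$, with no saturation at the birthday scale. In particular, the worst-case exponent of Ref. [1] cannot be improved with $o(n)$ memory qubits, even if the target is promised to be pure, the noise is known exactly, and only one sample is wanted.

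***Preliminaries.—*** Let $d=2^n\ge2$. The target is a pure state with a decomposition
$$\rho=|\psi\rangle\langle\psi|=c_+\sigma_+-c_-\sigma_-,\qquad c_\pm\ge0,\quad c_+-c_-=1,$$
and we put $\gamma=c_++c_-$. Like the protocol of Ref. [1], our protocols know $c_\pm$ and learn about $\psi$ only from copies of the states $\sigma_\pm$. Some such restriction is needed for a bound on copies, since a description of $\psi$ and unlimited computation would make them unnecessary.

A *$(k,m)$-protocol* has $m$ qubits of quantum memory and runs for $T\ge1$ rounds. In round $t$ it takes $k$ fresh copies, each of $\sigma_+$ or $\sigma_-$ as it chooses. It applies an arbitrary instrument to these copies and the memory, obtaining a classical outcome $h_t$ and a new memory state. All choices may depend on earlier outcomes. Outcome sets are finite but arbitrarily large, and classical memory and computation are free. The output $x\in\{0,1\}^n$ is a function of the record $h=(h_1,\dots,h_T)$.

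The *cost* is $N=kT$. The *error* is the total variation distance between the law of the output and $p_x=|\langle x|\psi\rangle|^2$. The protocol of Ref. [1] is a $(1,0)$-protocol. Its guarantee of accuracy $\epsilon$ with probability $1-\delta$ implies error at most $\epsilon+\delta$ in our sense.

Our lower bound uses global depolarizing noise with known negativity $c>0$:
$$\sigma_+=\frac{|\psi\rangle\langle\psi|+c\,\mathbb 1/d}{1+c},\qquad \sigma_-=\frac{\mathbb 1}{d},\qquad c_-=c.\tag{1}$$
Throughout, $\log$ is to base two.

***Weak distillation with bounded memory.—*** We first show what memory can achieve.

**Proposition 1.** *Let $0\le m\le n$ and $0<\epsilon<1$. There is a $(1,m)$-protocol, depending only on $n,m,c_\pm$ and $\epsilon$, that has error at most $\epsilon$ for every decomposition of every pure target with these coefficients, and has cost*
$$N=O\!\left(2^{n-m}\,\gamma^4\epsilon^{-5}\log^2(2/\epsilon)\right).\tag{2}$$

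The protocol samples the leading bits of $x$ by probability estimation. Conditioned on these bits, the rest of the target is a pure state small enough to be purified inside the memory. The ingredients are known. Measuring the leading qubits and storing the others is used in purity testing [11], and we purify by density matrix exponentiation [15, 16], in the spirit of Ref. [5]. The proof is in Sec. 1 of the Supplemental Material.

Our main result shows that the exponent in Eq. (2) is optimal.

**Theorem 2.** *Let $c>0$ and $0\le m\le n$, let $j,k\ge1$ be integers, and put $\mu=\min\{1,c/(kj^2)\}$. Consider a $(k,m)$-protocol of cost $N$ for the decomposition (1).*

*(a) If its error is at most $2^{-11}\mu$ for every $\psi$, then*
$$N\log^5(8N)\ \ge\ \frac{2^{(1-1/j)(n-m)}}{2^{16}\,j^2}.\tag{3}$$

*(b) If its error, averaged over Haar-random $\psi$, is at most $2^{-24}\mu^2$, then*
$$N\log^5(8N)\ \ge\ \frac{\mu\,2^{(1-1/j)(n-m)}}{2^{29}\,j^2}.\tag{4}$$

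We have not optimized the constants or logarithms. Taking $j=n$ and $j=200$ in part (a) gives, for an absolute constant $\kappa>0$ and worst-case error $\epsilon$,
$$N=\Omega\big(2^{n-m}/n^7\big)\qquad\text{if }\ \epsilon\le\kappa\min\{1,c/(kn^2)\},\tag{5}$$
$$N=\Omega\big(2^{0.99(n-m)}\big)\qquad\text{if }\ \epsilon\le\kappa\min\{1,c/k\}.\tag{6}$$

The proof occupies Secs. 2 and 3 of the Supplemental Material, and its idea is as follows. A good sampler must rarely output a string of amplitude zero. It must output the same string several times more often once the amplitude is raised to a large multiple of $\sqrt{\epsilon/d}$. The *score*, which is the derivative of the log-likelihood of the record with respect to that amplitude, must therefore reach order $\sqrt{d/\epsilon}$ on an event of probability about $\epsilon/d$. A bound on the Fisher information cannot exclude this, and protocols with a large memory achieve it. We need to control the far tail of the score.

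For $k=1$, depolarizing noise limits the contribution of each copy to $2\sqrt{d/c}$. A large score thus requires large contributions from many disjoint time intervals. Without quantum memory, these would be successive unlikely events, and their probabilities would multiply. With memory they need not, because one late measurement can make the contributions of many earlier intervals large at once.

We restore the product bound by adding a little unrecorded noise to the memory, with more noise at times divisible by higher powers of two. This barely changes the output, but it limits how much later measurements can magnify earlier contributions. Each additional interval with a large contribution then costs a factor of about $N2^{m}/d$ in probability, up to logarithms and powers of $j$.

***Applications.—*** We record four consequences for the decomposition (1).

*Efficient sampling needs almost a full register.* Fix $c>0$ and $0<\epsilon\le\kappa\min\{1,c\}$, and let $k=1$. By Eqs. (2) and (6), polynomial cost is possible if and only if $m\ge n-O(\log n)$. In contrast, the expectation value of a bounded observable can be estimated from $O(\gamma^2/\epsilon^2)$ copies with no memory [3].

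*Small negativity does not make error reduction cheap.* Measuring a single copy of $\sigma_+$ gives error at most $c$. For $c\le1$, reducing the error to $\kappa c$ with a $(1,0)$-protocol takes $\Omega(2^{0.99n})$ copies, however small $c$ is. This is consistent with Ref. [1], whose prefactor $c/\epsilon^2$ is not small in this regime.

*Joint processing helps at the scale of physical purification.* Theorem 1.1 of Ref. [6] prepares the principal eigenvector of a state with infidelity $\epsilon$ from
$$O\!\left(1+\frac{1-\lambda_1}{\epsilon(\lambda_1-\lambda_2)^2}\right)$$
copies, where $\lambda_1>\lambda_2$ are the two largest eigenvalues. The channel is unitarily covariant, so for Eq. (1) the trace distance of its output from the target equals the infidelity. For $\epsilon\le c\le1$, one round with $k=O(c/\epsilon)$ therefore suffices. By Eq. (6), every block size $k\le\kappa c/\epsilon$ forces a cost of $\Omega(2^{0.99(n-m)})$. This locates the transition in $k$ up to a constant factor.

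*Typical targets are hard.* For fixed $c$ and $k$, part (b) with $j=n$ shows that average error below a small constant times $n^{-4}$ needs $\Omega(2^{n-m}/n^9)$ copies on Haar-random targets.

The lower bound also applies to any known, $\psi$-independent $\sigma_-\ge\xi\mathbb 1/d$ with $\xi>0$, with $c$ replaced by $\xi c_-$. In that case $\sigma_+$ is a mixture of the state in Eq. (1) and a known state, which a protocol can prepare itself.

***Conclusions.—*** For pure targets at fixed negativity and sufficiently small inverse-polynomial error, $m$ qubits of memory reduce the worst-case cost of weak distillation by a factor $2^m$, up to factors polynomial in $n$. The lower bound allows arbitrary noiseless operations within each round, so it also holds when the operations must be free in some resource theory. The upper bound uses controlled partial swaps, which need not be free.

Two questions remain open. At constant error we obtain the exponent $(1-1/j)(n-m)$, and we do not know whether the loss $1/j$ is necessary. Our lower bound also needs a global depolarizing component in the noise, so it says little about noise acting independently on each qubit.

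---

# Supplemental Material

## List of symbols

| Symbol | Meaning |
|---|---|
| $d=2^n$, $q=2^m$ | Dimensions of one copy and of the memory |
| $D=d/q$ | Their ratio |
| $T$, $N=kT$ | Numbers of rounds and of copies |
| $h_{\le t}$, $h_{<t}$ | The record up to round $t$, and before round $t$ |
| $w(t)$ | The largest power of two dividing $t$ |
| $(u)_+$ | $\max\{u,0\}$ |
| $\angle(\psi,\psi')$ | $\arccos\lvert\langle\psi\vert\psi'\rangle\rvert$ |

## 1. Proof of Proposition 1

Suppose $m\ge1$. Write $x=(y,z)$, where $z$ has $m-1$ bits and $y$ takes $K=2^{n-m+1}$ values. For an operator $X$ on $n$ qubits, put $X_y=(\langle y|\otimes\mathbb 1)X(|y\rangle\otimes\mathbb 1)$. Since the target is pure, $\rho_y=p_y|\psi_y\rangle\langle\psi_y|$, where $p_y$ is the marginal probability of $y$. In this section $p$ denotes this marginal.

A *signed copy* is a copy of $\sigma_\pm$, chosen with probability $c_\pm/\gamma$, together with its sign. Measuring its leading qubits gives $y$ with probability
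$$g_y=\operatorname{Tr}(c_+\sigma_++c_-\sigma_-)_y/\gamma\ \ge\ p_y/\gamma.$$
Set
$$\zeta=\frac{\epsilon}{11},\qquad N_0=\Big\lceil\frac{\gamma^2K}{\zeta^2}\Big\rceil,\qquad Z=\Big\lceil\frac{4\gamma}{\zeta}\ln\frac1\zeta\Big\rceil,\qquad R=\Big\lceil\frac{9\pi^2\gamma^2KZ}{\zeta^3}\Big\rceil.$$

**Step 1: the leading bits.** Measure the leading qubits of $N_0$ signed copies. Let $\hat p_y$ be $\gamma/N_0$ times the sum of the signs of the copies with outcome $y$. This estimator is unbiased, with variance at most $\gamma^2g_y/N_0$. Hence $\mathbb E\|\hat p-p\|_1\le\gamma\sqrt{K/N_0}\le\zeta$. Let $\tilde p$ be a probability vector closest to $\hat p$ in $\ell_1$, so that
$$\mathbb E\|\tilde p-p\|_1\le2\zeta.\tag{7}$$
Draw $y$ from $\tilde p$. For $m=0$, this step alone, with $y=x$ and $K=2^n$, proves the proposition.

**Step 2: the remaining bits.** Split the memory into a control qubit and a register of $m-1$ qubits. Put $\varphi=\pi\gamma/(R\tilde p_y)$, and perform up to $Z$ trials of the following form.

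1. Measure the leading qubits of up to $R$ copies of $\sigma_+$. At the first outcome $y$, store the remaining qubits in the register. If $y$ never occurs, the trial fails.
2. Prepare the control in $|+\rangle$ and take $R$ signed copies in turn. Measure the leading qubits of each. If the outcome is $y$ and the sign is $\pm$, apply $e^{\mp i\varphi H}$, where $H=|1\rangle\langle1|\otimes\mathrm{SWAP}$ and the swap acts on the register and the rest of the copy. Discard the copy.
3. Measure the control in the basis $|\pm\rangle$. On outcome $|-\rangle$, measure the register to obtain $z$, output $(y,z)$, and stop.

If all trials fail, output an arbitrary string. The cost is at most $N_0+2ZR$, which has the order stated in Eq. (2).

**Analysis.** Given $\tilde p$, call $y$ *good* if
$$p_y\ge\zeta\max\{g_y,1/K\}\qquad\text{and}\qquad|\tilde p_y-p_y|\le p_y/3.$$
The other values have total $p$-probability at most $2\zeta+3\|\tilde p-p\|_1$. Fix a good $y$.

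For Hermitian $H'$ and positive $X$, Taylor's theorem gives
$$\big\|e^{-i\varphi H'}Xe^{i\varphi H'}-X+i\varphi[H',X]\big\|_1\le2\varphi^2\|H'\|^2\operatorname{Tr}X.\tag{8}$$
Tracing out the copy from $[H,X\otimes\omega]$ gives $[\,|1\rangle\langle1|\otimes\omega,X]$. Averaged over its sign and outcome, one signed copy in item 2 therefore maps a memory state $X$ to within trace norm $2\varphi^2g_y$ of
$$X-i\varphi[H_y,X],\qquad H_y=|1\rangle\langle1|\otimes\rho_y/\gamma.$$
Since $\|H_y\|\le g_y\le1$, Eq. (8) shows that conjugation by $e^{-i\varphi H_y}$ does the same. On every input state, item 2 thus differs from the unitary $e^{-iR\varphi H_y}$ in trace norm by at most
$$4R\varphi^2g_y\le\frac{9\pi^2\gamma^2g_y}{Rp_y^2}\le\frac{9\pi^2\gamma^2K}{R\zeta^2}\le\frac\zeta Z.$$
Replacing item 2 by this unitary in all trials changes the output law by at most $\zeta$.

Consider a trial after this replacement. Because $c_+(\sigma_+)_y\ge\rho_y$, each copy in item 1 gives $y$ with probability at least $\zeta/(\gamma K)$. Item 1 therefore succeeds with probability at least $1/2$. The stored state has fidelity at least $p_y/(\gamma g_y)\ge\zeta/\gamma$ with $\psi_y$.

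The outcome $|-\rangle$ acts on the register by the Kraus operator
$$\tfrac12(1-e^{-i\vartheta})|\psi_y\rangle\langle\psi_y|,\qquad\vartheta=\pi p_y/\tilde p_y\in[3\pi/4,3\pi/2],$$
and $\sin^2(\vartheta/2)\ge1/2$. So a trial succeeds with probability at least $\zeta/(4\gamma)$, and it then returns an exact sample from $\psi_y$. All $Z$ trials fail with probability at most $\zeta$.

For good $y$, the conditional error is thus at most $2\zeta$. By Eq. (7), the total error is at most
$$\mathbb E\Big[\tfrac12\|\tilde p-p\|_1+2\zeta+3\|\tilde p-p\|_1\Big]+2\zeta\le11\zeta=\epsilon.\qquad\blacksquare$$

## 2. Concentration of the score

This section applies to any protocol with a $q$-dimensional memory that receives one block in a state $\tau$ in each round. Assume $T=2^L$ and put $\ell=L+2$. A *dyadic interval* is a subset of $\{1,\dots,T\}$ of the form $\{b2^i+1,\dots,(b+1)2^i\}$ with integers $b,i\ge0$.

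### A. Adding noise to the memory

Fix $0<\nu\le1$. The *$\nu$-perturbed protocol* applies to the memory, after round $t$, the channel
$$\mathcal D_t(X)=(1-\nu_t)X+\nu_t\operatorname{Tr}(X)\frac{\mathbb 1}{q},\qquad\nu_t=\frac{\nu\,w(t)}{\ell T}.\tag{9}$$
Whether the memory was replaced is not recorded.

At most $T/2^i$ rounds have $w(t)=2^i$, so $\sum_t\nu_t\le\nu$. For every input, the perturbation therefore changes the law of the record by at most $\nu$ in total variation. All probabilities below refer to the perturbed protocol.

The record has law $P(h)=\operatorname{Tr}[E_h\tau^{\otimes T}]$ for a POVM $\{E_h\}$ that does not depend on $\tau$. Let $A$ be an operator on one block with
$$\operatorname{Tr}(A\tau)=0,\qquad\operatorname{Tr}(A\tau A^\dagger)\le v.\tag{10}$$
Write $A_t$ for $A$ acting on block $t$, and $A_I=\sum_{t\in I}A_t$. For records with $P(h)>0$, define
$$S_t=\frac{2\operatorname{Re}\operatorname{Tr}[E_hA_t\tau^{\otimes T}]}{P(h)},\qquad S_I=\sum_{t\in I}S_t,\qquad S=\sum_{t=1}^TS_t.$$
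If $\tau$ depends on a parameter and has derivative $A\tau+\tau A^\dagger$, then $S$ is the score. Each $S_t$ depends on the entire record, so these variables need not be martingale differences.

Apply the Cauchy–Schwarz inequality to $E_h^{1/2}A_I(\tau^{\otimes T})^{1/2}$ and $E_h^{1/2}(\tau^{\otimes T})^{1/2}$, as is standard for Fisher information bounds (see, e.g., Ref. [12]). This gives
$$S_I^2\le\frac{4\operatorname{Tr}[E_hA_I\tau^{\otimes T}A_I^\dagger]}{P(h)}.\tag{11}$$

### B. One interval

The added noise lets us bound $S_I$ by a quantity that does not depend on later outcomes.

**Lemma 3.** *Let $I$ be an interval and let $\max I\le t\le T$. There is a nonnegative function $Y_{I,t}$ of $h_{\le t}$ such that*
$$\mathbb E[Y_{I,t}\mid h_{<\min I}]\le v|I|,\qquad S_I^2\le\frac{4q}{\nu_t}Y_{I,t}.$$
*For $t=T$, the stronger bound $S_I^2\le4Y_{I,T}$ holds.*

*Proof.* Let $\Lambda=\Lambda_{h_{\le t}}$ be the completely positive map that takes the first $t$ blocks to the unnormalized memory state just before $\mathcal D_t$, on the branch $h_{\le t}$. Define
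$$Y_{I,t}=\frac{\operatorname{Tr}\Lambda(A_I\tau^{\otimes t}A_I^\dagger)}{\operatorname{Tr}\Lambda(\tau^{\otimes t})}.$$
The denominator is $P(h_{\le t})$.

The operator $A_I$ acts trivially on the blocks before $\min I$, and each instrument is trace preserving when summed over its outcomes. Summing the numerator over $h_{\min I},\dots,h_t$ therefore gives
$$P(h_{<\min I})\operatorname{Tr}(A_I\tau^{\otimes t}A_I^\dagger).$$
The cross terms in this trace vanish by Eq. (10), so the trace is at most $v|I|$. Omitting branches of probability zero only removes nonnegative terms. This proves the bound on the conditional mean.

Now fix a full record $h$ with $P(h)>0$. With the later blocks in state $\tau$, the outcomes $h_{t+1},\dots,h_T$ define a nonzero effect $M\ge0$ on the memory just after $\mathcal D_t$. The corresponding effect just before $\mathcal D_t$ is
$$M'=(1-\nu_t)M+\frac{\nu_t}{q}\operatorname{Tr}(M)\,\mathbb 1,$$
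and it satisfies
$$\frac{\nu_t}{q}\operatorname{Tr}(M)\,\mathbb 1\le M'\le\operatorname{Tr}(M)\,\mathbb 1.$$
By Eq. (11),
$$S_I^2\le\frac{4\operatorname{Tr}[M'\Lambda(A_I\tau^{\otimes t}A_I^\dagger)]}{\operatorname{Tr}[M'\Lambda(\tau^{\otimes t})]}\le\frac{4q}{\nu_t}Y_{I,t}.$$
For $t=T$ we have $M'=\mathbb 1$, which gives the stronger bound. $\blacksquare$

### C. Many intervals

We combine Lemma 3 with a dyadic decomposition of time, as in the Rademacher–Menshov inequality.

**Theorem 4.** *Assume Eq. (10). Let $a>0$ and put $\lambda=4qvT\ell^3/(\nu a^2)$. For the $\nu$-perturbed protocol there is an integer-valued function $r\ge0$ of the record such that*
$$|S|\le\Big(r\sum_{t=1}^TS_t^2\Big)^{1/2}+(r+1)\ell a,\tag{12}$$
$$\operatorname{Prob}(r\ge j)\le\frac{\nu}{q}\lambda^j\qquad\text{for all integers }j\ge1.\tag{13}$$

*Proof.* Call a dyadic interval $I$ *large* if $|S_I|\ge a$. Let $r$ be the number of large intervals that are minimal under inclusion. These minimal intervals are pairwise disjoint, and every large interval contains one of them.

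If $r=0$, then $|S|<a$ and Eq. (12) holds. Otherwise, partition the complement of the minimal large intervals into maximal dyadic intervals. Each piece is the sibling of a dyadic interval containing a minimal large one, so there are at most $rL$ pieces. No piece is large, so together they contribute at most $rLa$ to $|S|$.

A minimal large interval of length at least two contributes at most $2a$, because neither half is large. Those of length one contribute at most $(r\sum_tS_t^2)^{1/2}$ in total. This proves Eq. (12).

For Eq. (13), fix disjoint dyadic intervals $I_1,\dots,I_j$, listed from left to right. For $i<j$, let $J_i$ be the left half of the smallest dyadic interval containing $I_i\cup I_{i+1}$, and put $t_i=\max J_i$. Then
$$I_i\subseteq J_i,\qquad\max I_i\le t_i<\min I_{i+1},\qquad w(t_i)=|J_i|.$$
If all the $I_i$ are large, Lemma 3 shows that all the events
$$\mathcal B_i=\Big\{Y_{I_i,t_i}\ge\frac{a^2\nu_{t_i}}{4q}\Big\}\quad(i<j),\qquad\mathcal B_j=\Big\{Y_{I_j,T}\ge\frac{a^2}{4}\Big\}$$
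occur. Markov's inequality and Eq. (9) give
$$\operatorname{Prob}(\mathcal B_i\mid h_{<\min I_i})\le\frac{\lambda}{\ell^2}\frac{|I_i|}{|J_i|}\quad(i<j),\qquad\operatorname{Prob}(\mathcal B_j\mid h_{<\min I_j})\le\frac{\nu\lambda}{q\ell^3}\frac{|I_j|}{T}.$$
The events $\mathcal B_1,\dots,\mathcal B_{i-1}$ are determined by $h_{<\min I_i}$, so these bounds multiply. A union bound yields
$$\operatorname{Prob}(r\ge j)\le\sum_{I_1,\dots,I_j}\frac{\nu\lambda}{q\ell^3}\frac{|I_j|}{T}\prod_{i<j}\frac{\lambda}{\ell^2}\frac{|I_i|}{|J_i|}.$$

Sum over $I_1$ first, then over $I_2$, and so on. Given $I_{i+1}$, there are at most $L$ choices of $J_i$, since its parent strictly contains $I_{i+1}$. For any dyadic $J$, the sum of $|I|/|J|$ over dyadic $I\subseteq J$ is at most $L+1$. Each of the first $j-1$ sums therefore contributes a factor of at most $\lambda$, and the last contributes at most $\nu\lambda/q$. $\blacksquare$

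## 3. Proof of Theorem 2

In Eq. (1), a protocol can prepare $\sigma_-$ itself. We may thus assume that every block is $\tau=\sigma^{\otimes k}$ with $\sigma=\sigma_+$. Let $f_\psi(x)$ be the probability that the $\nu$-perturbed protocol outputs $x$ when the target is $\psi$.

### A. Stability of the output probabilities

We first show that a cheap protocol cannot react strongly to a small change of the target. The conclusion resembles approximate differential privacy, which is known to obstruct sampling in the classical setting [17].

**Lemma 5.** *Let $j$ and $\mu$ be as in Theorem 2, let $T$ be a power of two, and let $0<\nu\le\mu$. Suppose that*
$$N\ell^5\le\frac{\nu}{16\mu j^2}D^{1-1/j}.\tag{14}$$
*Then, whenever $\angle(\psi,\psi')\le\theta_0:=\sqrt{\mu/(64d)}$,*
$$f_{\psi'}(x)\le2f_\psi(x)+\nu/d\qquad\text{for every }x.\tag{15}$$

*Proof.* Join the two states, up to a phase, by a path $\psi_\theta=\cos\theta\,\psi+\sin\theta\,\psi^\perp$ with $\psi^\perp$ a unit vector orthogonal to $\psi$. Fix $\theta$. The derivative $\chi$ of the path is a unit vector orthogonal to $\psi_\theta$. The eigenvalues of $\sigma$ on $\psi_\theta$ and on its orthogonal complement are, respectively,
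$$\alpha=\frac{1+c/d}{1+c},\qquad\beta=\frac{c}{(1+c)d}.$$
On one block, define
$$G=\sum_{i=1}^k|\chi\rangle\langle\psi_\theta|_i,\qquad A=\frac{\alpha-\beta}{\alpha}G.$$
Then $\partial_\theta\tau=A\tau+\tau A^\dagger$ and $\operatorname{Tr}(A\tau)=0$. Also $\operatorname{Tr}(A\tau A^\dagger)=k(\alpha-\beta)^2/\alpha\le k$, so Eq. (10) holds with $v=k$.

*Single rounds.* We use
$$G\tau^{1/2}=\sqrt{\alpha/\beta}\,\tau^{1/2}G,\qquad GG^\dagger\le k\sum_{i=1}^k|\chi\rangle\langle\chi|_i,\qquad\frac{(\alpha-\beta)^2}{\alpha\beta}\le\frac{\alpha-\beta}{\beta}=\frac dc,$$
where the middle relation is the operator Cauchy–Schwarz inequality. Together they give
$$A\tau A^\dagger\le\frac{kd}{c}\,\tau^{1/2}\Big(\sum_{i=1}^k|\chi\rangle\langle\chi|_i\Big)\tau^{1/2}.\tag{16}$$

The observable $\sum_{i=1}^N|\chi\rangle\langle\chi|_i$ commutes with $\sigma^{\otimes N}$. We may therefore imagine it measured before the protocol starts, without changing the law of $h$. Its outcome $W$ is binomial with parameters $N$ and $\beta$. Equations (11) and (16) give
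$$\sum_tS_t^2\le\frac{4kd}{c}\,\mathbb E[W\mid h].\tag{17}$$

*The full score.* Put $B=\sqrt{d/\mu}\,/j$, so that $B\ge\sqrt{kd/c}$. Apply Theorem 4 with $a=B/\ell$. By Eqs. (12) and (17) and the inequality between arithmetic and geometric means,
$$|S|\le B\big(2r+1+\mathbb E[W\mid h]\big).\tag{18}$$
By Eq. (14),
$$\lambda=\frac{4N\ell^5j^2\mu}{\nu D}\le\frac{D^{-1/j}}4\le\frac14.$$
Equation (13) then gives
$$\mathbb E(r-j+1)_+=\sum_{i\ge j}\operatorname{Prob}(r\ge i)\le\frac\nu q\cdot\frac{\lambda^j}{1-\lambda}\le\frac{\nu}{3d}.\tag{19}$$

Equation (14) and $\nu\le\mu$ also imply $N/d\le d^{-1/j}$ and $N/d\le\nu/(\mu j^2)$. Moreover, $d\beta\le\min\{1,c\}\le kj^2\mu$. Hence $N\beta\le d^{-1/j}$ and $N\beta\le k\nu$. Since $k\le N\le d$,
$$\mathbb E(W-2j)_+\le\mathbb E\binom{W}{2j+1}\le(N\beta)^{2j+1}\le\frac{k\nu}{d^2}\le\frac\nu d.\tag{20}$$

*Integration along the path.* Let $f(\theta)=f_{\psi_\theta}(x)$. Since $\sigma$ has full rank, $P(h)=0$ only if $E_h=0$. Thus $f'=\mathbb E[S\,\mathbf 1_{\{\text{output}=x\}}]$. We insert Eq. (18) and use
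$$2r+1\le2j+2(r-j+1)_+,\qquad W\le2j+(W-2j)_+.$$
With Eqs. (19) and (20), this gives
$$|f'|\le B\Big(4jf+\frac{2\nu}{d}\Big)=4jB\Big(f+\frac{\nu}{2jd}\Big).$$
This holds at every $\theta$, and $4jB\theta_0=1/2$. By Grönwall's inequality, $f+\nu/(2jd)$ grows along the path by a factor of at most $e^{1/2}<2$. Equation (15) follows. $\blacksquare$

For both parts of Theorem 2, we append idle rounds until $T$ is a power of two. If the original cost is $N$, the new cost is at most $2N$ and $\ell\le\log(8N)$.

### B. Worst-case targets

Suppose that the error is at most $2^{-11}\mu$ for every target and that Eq. (3) fails. Put $\nu=2^{-11}\mu$. The padded protocol then satisfies Eq. (14), and its perturbation has error at most $2\nu$.

We average over a hypercube of targets, as in Assouad's method. Label the outcomes $0,\dots,d-1$ and put $s=\mu/(64d)$. For $U\subseteq\{1,\dots,d-1\}$, let $\bar U=\{1,\dots,d-1\}\setminus U$ and
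$$|\psi_U\rangle=\frac{|0\rangle+\sqrt s\sum_{x\in U}|x\rangle}{\sqrt{1+s|U|}}.$$
Write $p_U$ for the ideal distribution of $\psi_U$, and $f_U$ for $f_{\psi_U}$. For $x\in\bar U$, the angle between $\psi_U$ and $\psi_{U\cup\{x\}}$ has tangent $\sqrt{s/(1+s|U|)}$. It is therefore at most $\sqrt s=\theta_0$.

Choose $U$ uniformly at random. By Eq. (15),
$$\mathbb Ef_U(U)=\sum_{x=1}^{d-1}\mathbb E\big[\mathbf 1_{\{x\in\bar U\}}f_{U\cup\{x\}}(x)\big]\le2\,\mathbb Ef_U(\bar U)+\frac\nu2.$$
Since $p_U(\bar U)=0$, we have $f_U(\bar U)\le2\nu$. Consequently,
$$\mathbb Ep_U(U)\le\mathbb Ef_U(U)+2\nu\le\frac{13\nu}{2}<\frac{\mu}{300}.$$
On the other hand, $s|U|\le1/64$ and $\mathbb E|U|\ge d/4$, so
$$\mathbb Ep_U(U)=\mathbb E\frac{s|U|}{1+s|U|}\ge\frac{64}{65}\cdot\frac{sd}{4}=\frac{\mu}{260}.$$
This contradiction proves part (a).

### C. Haar-random targets

Suppose that the average error is at most $2^{-24}\mu^2$ and that Eq. (4) fails. Put $\nu=2^{-24}\mu^2$. Again the padded protocol satisfies Eq. (14), and its perturbation has average error at most $2\nu$.

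Fix $x$ and put $s=\mu/(128d)$. Up to a phase, a Haar-random state has the form
$$|\psi\rangle=\sqrt{1-u}\,|\phi\rangle+\sqrt u\,|x\rangle,$$
where $\phi$ is a uniformly random unit vector orthogonal to $|x\rangle$, and $u=p_x$ is independent of $\phi$. The density of $u$ is $(d-1)(1-u)^{d-2}$, which is at least $d/4$ on $[0,s]$.

Fix $\phi$ and let $\Delta(u)=|f_\psi(x)-u|$. Pair each $u\in[0,s/8]$ with $u'=u+7s/8$. The angle between the corresponding states is at most $\arcsin\sqrt s\le\sqrt{2s}=\theta_0$. Equation (15) therefore gives
$$u'-\Delta(u')\le2u+2\Delta(u)+\nu/d.$$
Since $u'-2u\ge3s/4$ and $\nu/d\le s/4$, it follows that $\Delta(u)+\Delta(u')\ge s/4$. Integrating over $u\in[0,s/8]$ and averaging over $\phi$,
$$\mathbb E_\psi|f_\psi(x)-p_x|\ge\frac d4\cdot\frac s8\cdot\frac s4=\frac{ds^2}{128}.$$
Summing over $x$ and dividing by two, the average error of the perturbed protocol is at least
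$$\frac{(ds)^2}{256}=2^{-22}\mu^2=4\nu.$$
This contradicts the bound $2\nu$ and proves part (b). $\blacksquare$
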